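\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\Ms}{\mathcal M_{\rm ser}}
\newcommand{\Mp}{\mathcal M_{\rm par}}
\newcommand{\en}{\varepsilon_n}

\title{Sharp limits of inference for parallel and series systems with a random number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifetime models for series and parallel systems with a random number $N$ of Weibull components usually fix a parametric family for $N$. In this paper the law of $N$ is left unspecified, apart from a moment bound and a lower bound on $P(N=1)$, and we determine what $n$ system lifetimes reveal. The main result is a sharp resolution limit. For $k$ below $(\log n)/(2\pi)$, the probability $P(N=k)$ can be estimated at a polynomial rate, whose optimal exponent we find in closed form. For $k$ above this value, the data do not improve on the order of the trivial bound. Under $E(N^r)\le M$, $r>1$, the minimax $\ell^1$ risk for the law of $N$ is asymptotic to $(M-1)(2\pi/\log n)^r$, even when the Weibull parameters and the type of system are unknown. We also find the exact minimax rates for the Weibull parameters. Three of the four rates are within logarithmic factors of $n^{-1/2}$. Finally, we show that the type of system is identifiable, and we locate the boundary for its detection up to a factor $\log\log n$. The results carry over to a regression model for the scale parameter.
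\end{abstract}

\section{Introduction}

The strength of a fiber and the time to relapse of a tumor are often modeled as the maximum or the minimum of a random number $N$ of unobserved variables. Such a model is attractive because its parts have a physical meaning. One would like to learn from the data whether the components act in series or in parallel, how long a single component lasts, and how many components there are.

Most of the literature answers these questions after choosing a parametric family for $N$. Marshall and Olkin (1997) used the geometric family. Cooner et al.\ (2007) compared first and last activation schemes in cure rate models. Morais and Barreto-Souza (2011) combined Weibull components in series with a given power series family. Morais and Ferrari (2014) extended this class so that, for several families, a negative parameter describes a parallel system. They studied identifiability and maximum likelihood estimation when the power series is known. Valero and Ginebra (2024, 2026) described the families of laws of $N$ that are reversible or closed under composition. These works leave open which conclusions come from the data and which come from the chosen family.

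The closest results without a parametric family concern the Weibull mixture model of Heckman and Singer (1984). This is the series model with $N$ replaced by an arbitrary positive variable. Honor\'e (1990) estimated its shape parameter from the smallest observations. Ishwaran (1996) proved that, under a moment constraint, the optimal rate is a power of $n$ slower than $n^{-1/2}$. Recovery of the mixing law is a Laplace inversion, whose resolution is known to improve only logarithmically with the precision of the data (McWhirter and Pike, 1978). We know of no earlier minimax theory that uses the fact that $N$ is an integer, or that treats both types of system.

In this paper we give such a theory. For the number of components, the answer is a threshold with an explicit constant: the data become informative about $P(N=k)$ when the sample size reaches $e^{(2\pi+o(1))k}$. Thus each further component costs a factor $e^{2\pi}\approx535$. For the components themselves the answer is much more favorable. In a series system the polynomial loss of the Weibull mixture model disappears, and the optimal rates for the shape and the scale are exactly
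$$\frac{\log n\,\log\log n}{\sqrt n}\qquad\mbox{and}\qquad\frac{\log n\,\log\log n\,\log\log\log n}{\sqrt n}.$$

Several tools are borrowed. The use of complex analysis to control the coefficients of a generating function follows work on population recovery by Moitra and Saks (2013) and Polyanskiy et al.\ (2017). Our projection formula for powers is the one behind M\"untz's theorem (see Borwein and Erd\'elyi, 1995). One lower bound starts from the fact that the maximum of a Sibuya (1979) number of Weibull variables is again Weibull (Satheesh and Nair, 2003).

Section 2 recalls the parametric models. Section 3 defines the unrestricted class and treats the choice between series and parallel systems. Section 4 deals with the Weibull parameters. Section 5 contains the main theorem, on the number of components. Section 6 covers regression and other component laws, and Section 7 concludes. The proofs are in the Appendix.

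\section{Brief review of EWPS distributions}

Let $Z_1,Z_2,\ldots$ be independent and identically distributed (iid) Weibull variables with shape $\alpha$ and scale $\lambda$. Throughout the paper we write
$$t=(y/\lambda)^\alpha,\qquad u=e^{-t}=P(Z_1>y).$$
Let $N\ge1$ be independent of the $Z_i$, with $p_k=P(N=k)$ and probability generating function (pgf) $\phi(z)=\sum_{k\ge1}p_kz^k$. A series system has lifetime $Y=\min\{Z_1,\ldots,Z_N\}$, and a parallel system has lifetime $Y=\max\{Z_1,\ldots,Z_N\}$. The cumulative distribution function (cdf) $F$ of $Y$ satisfies
\begin{equation}\label{model}
1-F(y)=D(u),\qquad
D(u)=\begin{cases}\phi(u),&\mbox{series},\\ 1-\phi(1-u),&\mbox{parallel}.\end{cases}
\end{equation}

The extended Weibull power series (EWPS) distributions of Morais and Ferrari (2014) take $D(u)=C(\theta u)/C(\theta)$. Here $C(\theta)=\sum_{k\ge1}a_k\theta^k$ is a known function with $a_k\ge0$ and $a_1>0$. A positive $\theta$ gives a series system, and the limit $\theta=0$ gives a single component. In the Poisson, geometric and logarithmic cases, a negative $\theta$ gives a parallel system. Every law with $p_1>0$ is a power series law for some $C$. Hence, treating $C$ as unknown leads to (\ref{model}) with $\phi$ unknown.

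\section{The unrestricted class of systems}

Fix $r>1$, $M>1$, $0<\delta<1$, and a compact rectangle $\Omega\subset(0,\infty)^2$ with nonempty interior.

\begin{definition}\label{class}
The classes $\Ms$ and $\Mp$ consist of the series and the parallel systems, respectively, for which
$$(\alpha,\lambda)\in\Omega,\qquad p_1\ge\delta,\qquad E(N^r)\le M.$$
Their union is denoted by $\mathcal M$.
\end{definition}

Every system with a power series number of components, whose parameter lies inside the interval of convergence, belongs to $\mathcal M$ for each $r$ and suitable $M,\delta,\Omega$. The condition on $p_1$ corresponds to $a_1>0$. Some such condition is needed, since two Weibull components in series behave as one. The moment condition cannot be dropped either. Formula (\ref{sib}) in the Appendix gives a parallel system with $E(N)=\infty$ that has exactly the lifetime law of a nontrivial series system.

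We observe iid lifetimes $Y_1,\ldots,Y_n$ with empirical cdf $F_n$. Put $L=\log n$, $L_2=\log L$, $L_3=\log L_2$, and
$$\gamma=\frac{r-1}{2r-1},\qquad \en=n^{-\gamma},\qquad h=n^{-1/(2r-1)},$$
so that $\en=h^{r-1}=(nh)^{-1/2}$.

All probability bounds are uniform over the class in question and hold for large $n$. We write $X_n=O^*(a_n)$ if there is a constant $A$ such that $P(|X_n|>AKa_n)\le AK^{-2}$ for $1\le K\le L^r$. This implies $X_n=O_P(a_n)$. An event holds \emph{with high probability} if it fails with probability $O(L^{-2r})$.

We call $a_n$ the \emph{minimax rate} for a parameter if two statements hold. Some estimator has error $O^*(a_n)$. For some $c>0$, every estimator has error at least $ca_n$, with probability at least $c$, at some system of the class. If these statements hold with $a_nL^A$ and $a_nL^{-A}$, respectively, for a constant $A$, we say that $a_n$ is the minimax rate \emph{up to logarithmic factors}.

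Our procedures start from a minimum distance fit. Let $\mathcal T_n$ be the set of $y$ with $\min\{F_n(y),1-F_n(y)\}\le h$, and define
$$\Delta(\tilde F)=\sqrt n\,\sup_{y>0}|\tilde F(y)-F_n(y)|+\sqrt{n/h}\,\sup_{y\in\mathcal T_n}|\tilde F(y)-F_n(y)|.$$
The \emph{pilot fit} is a system of $\mathcal M$ that minimizes $\Delta$ to within $1$.

\begin{theorem}\label{type}
\begin{description}
\item[(i)] Two systems of $\mathcal M$ with the same lifetime law have the same $\alpha$, $\lambda$ and $p$. They are of the same type unless $N\equiv1$.
\item[(ii)] If $\eta_n/(\en L_2)\to\infty$, the pilot fit has the correct type with probability tending to one, uniformly over the systems with $P(N>1)\ge\eta_n$. If $\alpha$ is known and is used in the fit, $\eta_n/\en\to\infty$ suffices.
\item[(iii)] If $\eta_n>0$ and $\eta_n/\en\to0$, there are a series and a parallel system in $\mathcal M$, with the same $\alpha$ and with $P(N>1)\ge\eta_n$, such that the error probabilities of any test between them sum to at least $1-o(1)$.
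\end{description}
\end{theorem}
\begin{proof} See Appendix.\end{proof}

Thus the type of system, which is the sign of $\theta$ in the EWPS examples above, can be inferred without choosing $C$.

\section{Estimation of the component distribution}

\begin{theorem}\label{weib}
The minimax rates for $\alpha$ and $\lambda$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Class&Shape $\alpha$&Scale $\lambda$\\
\hline
$\Ms$&$LL_2/\sqrt n$&$LL_2L_3/\sqrt n$\\
$\Mp$&$L/\sqrt n$&$n^{-(r-1)/(2r-1)}$\\
\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof} See Appendix.\end{proof}

The scale of a parallel system acts as a tail index, and its rate is of the kind found by Hall and Welsh (1984) and Ishwaran (1996). The other three rates do not depend on $r$. They arise because every pgf is analytic at the origin.

These three rates are attained by estimating equations that are almost unbiased for all laws of $N$ at once. For an integer $d\ge2$, let
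\begin{equation}\label{B}
B(s)=\prod_{j=1}^d\frac{j-s}{j-1+s}.
\end{equation}
Take $d=\lceil2L\rceil$, and define $g=(g_1,g_2)$ on $(0,\infty)$ by
\begin{equation}\label{g}
G(s)=\frac{2^{-s}sB(s)}{(s+1)^5}\left(1,\frac{s-1}{s+1}\right),\qquad
g(u)=\frac1{2\pi i}\int_{\Re s=1/2}G(s)u^{-s}\,ds.
\end{equation}
Fix $\lambda_0>0$ such that $(\lambda_0/\lambda)^\alpha\le\log2$ on $\Omega$. For series and parallel systems, respectively, put
$$\Psi_n(\tilde\alpha,\tilde\lambda)=\frac1n\sum_{i=1}^ng\big(e^{-(Y_i/\tilde\lambda)^{\tilde\alpha}}\big),\qquad
\Psi_n(\tilde\alpha)=\frac1n\sum_{i=1}^ng_1\big((Y_i/\lambda_0)^{\tilde\alpha}\big).$$
The estimator, $(\hat\alpha,\hat\lambda)$ or $\hat\alpha$, minimizes $|\Psi_n|$ over the values allowed by $\Omega$ that lie within $n^{-\gamma/2}$ of the pilot fit. In the parallel case, $\hat\lambda$ is then found by minimizing $\Delta$, to within $1$, over the systems of $\Mp$ whose shape is within $\en/L$ of $\hat\alpha$.

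\section{Estimation of the number of components}

Define
$$k_n=\frac{\log n}{2\pi},\qquad
\mathcal E(\tau)=\frac1\pi\left\{\arccos\tau-\tau\arcosh\frac1\tau\right\},\quad0<\tau\le1.$$
The function $\mathcal E$ decreases strictly from $\mathcal E(0+)=1/2$ to $\mathcal E(1)=0$. Its values at $1/4$, $1/2$ and $3/4$ are about $0.255$, $0.124$ and $0.040$.

\begin{theorem}\label{main}
\begin{description}
\item[(i)] Uniformly in $1\le k\le k_n$, and up to logarithmic factors, the minimax rate for $p_k$ is
$$n^{-\mathcal E(k/k_n)}\ \mbox{ over }\Ms,\qquad n^{-\min\{\mathcal E(k/k_n),\,\gamma\}}\ \mbox{ over }\Mp\mbox{ and over }\mathcal M.$$
\item[(ii)] Let $\eta>0$. Uniformly in $k\ge(1+\eta)k_n$, the minimax rate for $p_k$ over each of the three classes is $k^{-r}$. It is attained by $\hat p_k=0$.
\item[(iii)] Over each of the three classes,
$$\inf_{\hat p}\ \sup\ E\sum_{k\ge1}|\hat p_k-p_k|=(1+o(1))\,(M-1)\left(\frac{2\pi}{\log n}\right)^r,$$
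where the infimum is over all estimators with values in $\ell^1$.
\end{description}
Statements (ii) and (iii) are unchanged if $\alpha$ and $\lambda$ are known.
\end{theorem}
\begin{proof} See Appendix.\end{proof}

The threshold $k_n$ does not depend on $r$, $M$, $\delta$ or the type of system. The estimator in (iii) is a minimum distance fit whose coordinates beyond a point just below $k_n$ are set to zero. The least favorable pairs of laws differ by an oscillating transfer of mass between neighboring values of $N$.

The theorem is asymptotic, but it suggests how a parametric fit should be read. Morais and Ferrari (2014) fitted a parallel Poisson system, with a mean of about ten components, to $n=225$ coconut fibers. For this sample size $k_n\approx0.86$, and $k_n=10$ requires $n\approx2\times10^{27}$. The fitted probabilities of individual values of $N$ near ten should therefore be attributed to the Poisson assumption.

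\section{Discussion of regression and of other component laws}

Consider the regression model with logarithmic link. The lifetimes $Y_i$ are independent and share the type, the shape and the law of $N$. Their scales are $\lambda_i=\lambda\exp(x_i^\top\beta)$, where $\beta$ is unknown. Assume that the fixed covariates $x_i$ are uniformly bounded and centered, and that the eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ are bounded away from zero.

\begin{proposition}\label{reg}
The least squares slope $\hat\beta$ of $\log Y_i$ on $x_i$ satisfies $\hat\beta-\beta=O^*(n^{-1/2})$. Theorems \ref{type}, \ref{weib} and \ref{main} hold in the regression model, with the procedures applied to $Y_i\exp(-x_i^\top\hat\beta)$.
\end{proposition}
\begin{proof} See Appendix.\end{proof}

The resolution limit does not depend on the Weibull form. Suppose that the type is known and that the components have any known continuous cdf. The probability integral transform reduces the problem to a sample from the cdf $\phi$ on $[0,1]$. The proof of Theorem \ref{main} then applies, with the exponent $\mathcal E(k/k_n)$ for both types of system.

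\section{Concluding remarks}

We studied series and parallel systems without a parametric family for the number of components. The type of system and the law of a component can be learned at polynomial rates, and regression coefficients at the usual rate. The law of the number of components can be resolved only up to $(\log n)/(2\pi)$.

Some gaps remain. When $\alpha$ is unknown, the two bounds in Theorem \ref{type} differ by a factor $\log\log n$. Theorem \ref{main}(i) does not determine the logarithmic factors, and so does not describe the window $k/k_n\to1$ in detail. The procedures use the value of $r$, and we have not treated censoring or computation.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Preliminaries}

\medskip
The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed quantities of the statement, and $n$ is large. A second parameter value is marked by a tilde, and we write
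\begin{equation}\label{ab}
\tilde t=e^at^{1+b},\qquad a=\tilde\alpha\log(\lambda/\tilde\lambda),\qquad b=\tilde\alpha/\alpha-1.
\end{equation}
Every system of $\mathcal M$ has $\delta\le D'\le M$ on $[0,1]$. In particular, the change (\ref{ab}) alters $F$ by $O(|a|+|b|)$, uniformly in $y$.

The lower bounds use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Let $\rm TV$ be the total variation distance between the laws of two samples. The errors of any test sum to at least $1-\rm TV$. If the parameter values are at distance $2w$, any estimator errs by at least $w$ with probability at least $(1-{\rm TV})/2$ under one of the laws. Its expected error is at least $w(1-\rm TV)$ under one of them.

Put $\|f\|^2=\int_0^1|f'(u)|^2du$. Express the survival functions of two systems as functions $f_0,f_1$ of the variable $u$ of the first. Since $f_0'\ge\delta$, their $\chi^2$ divergence is at most $\|f_1-f_0\|^2/\delta$. Hence,
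\begin{equation}\label{lecam}
\|f_1-f_0\|\le cn^{-1/2}\quad\Longrightarrow\quad{\rm TV}\le(e^{c^2/\delta}-1)^{1/2},
\end{equation}
and this bound tends to zero with $c$. Whenever we perturb $(\alpha,\lambda)$, it is a fixed interior point of $\Omega$.

For a power or Fourier series $f=\sum f_jz^j$, let $\|f\|_{(r)}=\sum(1+|j|)^r|f_j|$. This norm is submultiplicative. If $f$ is a real power series with $\|f\|_{(r)}<\infty$ and $f(0)=f(1)=0$, split it as $f=f_+-f_-$ according to the signs of its coefficients, and set
\begin{equation}\label{split}
\phi_f^\pm(z)=z+f_\pm(z)-f_\pm(1)z.
\end{equation}
Then $\phi_f^+-\phi_f^-=f$. Both functions are pgfs allowed by Definition \ref{class} if $f_\pm(1)\le1-\delta$ and $\sum_jj^r(f_\pm)_j\le M-1$. This holds, for instance, if $\|f\|_{(r)}=o(1)$.

\bigskip
\noindent{\bf Proof of Theorem \ref{type}}

\begin{lemma}\label{tails}
Let $1\le K\le L^{r+1}$. Suppose that two systems of $\mathcal M$ satisfy $|\tilde F-F|\le Kh\en$ wherever $\min\{F,1-F\}\le h/2$. Then
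$$|b|\lesssim K\en,\qquad|a|\lesssim K\en+|b|L_2.$$
\end{lemma}

\begin{proof}
Let $m$ be the largest integer smaller than $r$. The functions $\phi(u)$ and $1-\phi(1-u)$ lie between $\delta u$ and $Mu$. Each equals a polynomial of degree at most $m$, with bounded coefficients, up to $O(u^r)$. For the first function this is clear. For the second, the Taylor remainder of $(1-u)^N$ after degree $m$ is at most $2\min\{(Nu)^m,(Nu)^{m+1}\}\le2(Nu)^r$.

In the right tail put $x=t$ and $R=1-F$. In the left tail put $x=-\log t$ and $R=F$. In both cases we obtain, for $x\ge0$,
$$-\log R=x-\log c+\sum_{j=1}^{m-1}c_je^{-jx}+O(e^{-(r-1)x}),$$
with $\delta\le c\le M$ and bounded $c_j$. Let $x_0=\log(2M/h)$ and $I=[x_0,x_0+1]$. On $I$ we have $h\lesssim R\le h/2$. Therefore $\log\tilde R=\log R+O(K\en)$ and $\tilde x=x+O(1)$.

Put $v(x)=\tilde x-x-\log(\tilde c/c)$. Then $e^{-j\tilde x}=(c/\tilde c)^je^{-jx}+O(h|v(x)|)$. Subtracting the two expansions gives constants $\beta_j$ such that
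$$v(x)+\sum_{j=1}^{m-1}\beta_je^{-jx}=O(K\en+h|v(x)|),\qquad x\in I.$$
Suppose that $v=q+O(K\en)$ on $I$, with $q$ affine. The functions $1$, $x$ and $e^{-jx}$, $1\le j<m$, are linearly independent on $[0,1]$. Translating by $x_0$, we get $\sup_I|q|\lesssim K\en+h\sup_I|q|$. Hence, the slope of $q$ is $O(K\en)$.

In the left tail, $v$ is affine with slope $b$, which proves the first bound. In the right tail, $v''=b(1+b)\tilde t/t^2=O(K\en)$, so $q$ may be taken as the tangent at $x_0$. Its slope is $(1+b)e^ax_0^b-1$. Taking logarithms gives the second bound.
\end{proof}

Doob's inequality for the uniform empirical process shows that the supremum of $|F_n-F|^2$ over $\{\min(F,1-F)\le v\}$ has mean $O(v/n)$. Thus
\begin{equation}\label{emp}
\sup|F_n-F|=O^*(n^{-1/2}),\qquad\sup_{\min(F,1-F)\le2h}|F_n-F|=O^*(h\en).
\end{equation}
By (\ref{emp}) and monotonicity, with high probability $\mathcal T_n$ lies between the sets $\{\min(F,1-F)\le h/2\}$ and $\{\min(F,1-F)\le2h\}$. Since $h\en=\sqrt{h/n}$, we have $\Delta(F)=O^*(1)$. By the triangle inequality and Lemma \ref{tails}, every system of $\mathcal M$ with $\Delta(\tilde F)\le\Delta(F)+1$ satisfies
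\begin{equation}\label{pilot}
\sup|\tilde F-F|=O^*(n^{-1/2}),\qquad b=O^*(\en),\qquad|a|\le O^*(\en)+O(|b|L_2).
\end{equation}
In particular, this holds for the pilot fit.

Let $\kappa=D(1/2)-1/2$. It equals $\mp\sum_kp_k(1/2-2^{-k})$, with the minus sign for series systems. Hence, $P(N>1)/4\le|\kappa|\le P(N>1)/2$.

(i) If $\tilde F=F$, Lemma \ref{tails} with $n\to\infty$ gives $a=b=0$, so $\tilde D=D$. The sign of $\kappa$ determines the type unless $N\equiv1$, and then $D$ determines $\phi$.

(ii) Evaluate both cdfs at the point where $u=1/2$. By (\ref{pilot}), the pilot fit has
\begin{equation}\label{kappa}
|\tilde\kappa-\kappa|\lesssim\sup|\tilde F-F|+|a|+|b|=O^*(\en L_2).
\end{equation}
If $\alpha$ is known, then $b=0$ and the factor $L_2$ is absent. This proves (ii).

(iii) We have $1-(1-v)^\zeta=\sum_{k\ge1}s_k(\zeta)v^k$, where $s_k(\zeta)=(\zeta/k)\prod_{j=1}^{k-1}(1-\zeta/j)$. Let $0<\epsilon\le\en$, $\zeta=1-\epsilon$ and $0\le\eta\le\epsilon/8$. Consider the series system with scale $\lambda\zeta^{-1/\alpha}$, $p_1=1-\eta$ and $p_2=\eta$. In terms of $v=1-u$, its cdf is
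\begin{equation}\label{sib}
1-(1-\eta)(1-v)^\zeta-\eta(1-v)^{2\zeta}=\sum_{k\ge1}q_kv^k,
\end{equation}
where $q_k=(1-\eta)s_k(\zeta)+\eta s_k(2\zeta)$. For $k\ge2$, the product formula gives $s_k(\zeta)\asymp\epsilon k^{-2+\epsilon}$ and $-2s_k(\zeta)/\epsilon\le s_k(2\zeta)\le0$. Therefore $s_k(\zeta)/2\le q_k\le s_k(\zeta)$. Also, $q_1>0$ and $\sum q_k=1$. So (\ref{sib}) is also the cdf of a parallel system with scale $\lambda$ and infinite mean.

Move the mass that $q$ gives to $k>1/h$ to the point $k=1$. As $h^{-\epsilon}\to1$, the resulting law has $r$th moment $1+O(\epsilon h^{1-r})=1+O(\epsilon/\en)$ and mass $1-O(\epsilon)$ at $1$. The norm of the change in the cdf is at most
$$\sum_{k>1/h}q_k(\sqrt k+1)\lesssim\epsilon\sqrt h=(\epsilon/\en)\,n^{-1/2}.$$
If $\epsilon/\en$ is small, the truncated system belongs to $\Mp$ and (\ref{lecam}) applies. It has $P(N>1)\ge q_2\ge\epsilon/8$. The choice $\epsilon=8\eta_n$, $\eta=\eta_n$ proves (iii).\qed

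\bigskip
\noindent{\bf Proof of Theorem \ref{weib}}

\medskip
\emph{Two elementary tools.} Let $\sigma=\Re s\ge1/2$. The $j$th factor of (\ref{B}) has squared modulus $1-(2j-1)(2\sigma-1)/|j-1+s|^2$. Hence, $|B|=1$ on $\sigma=1/2$. In general, $|B(s)|\le e^{-(\sigma-1/2)S}$ with $S=\sum_{j\le d}(2j-1)/(j+|s|)^2$. Clearly $S\ge d^2/(d+|s|)^2$. Writing the summand as $2/(j+|s|)-(2|s|+1)/(j+|s|)^2$, we also find $S\ge2\log\{d/(3|s|)\}-4$. Thus
\begin{equation}\label{Bbound}
|B(s)|\le\min\left\{\left(\frac{23|s|}d\right)^{2\sigma-1},\ \exp\left(-\frac{(\sigma-1/2)d^2}{(d+|s|)^2}\right)\right\}.
\end{equation}
In particular, $|B(s)|\lesssim|s|^2d^{-2}$ for $\sigma\ge3/2$. Put $t_0=2\log d$. For $0\le x\le1/2$,
\begin{equation}\label{Bnear}
B(1+x)=\frac{-x}{d+x}\prod_{j=1}^{d-1}\frac{j-x}{j+x}=-\frac xd\,e^{-xt_0}\{1+O(x)\}.
\end{equation}

Next, let $\rho(t)=t\log(t/t_0)-t+t_0$. Then
\begin{equation}\label{rho}
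\rho(t)=\int_0^\infty\left\{e^{-xt}-e^{-xt_0}(1+xt_0-xt)\right\}\frac{dx}{x^2},
\end{equation}
because both sides have second derivative $1/t$ and a double zero at $t_0$. The integrand is non-negative. With $\bar a=a+b(1+\log t_0)$, we have
\begin{equation}\label{abar}
t(a+b\log t)=\bar a\,t+b\{\rho(t)-t_0\}.
\end{equation}

\emph{The functions $g$.} The function $G$ in (\ref{g}) is analytic for $\Re s>-1$. On $\Re s=-1/2$ the product $|B(s)|$ telescopes and is $O(d^2)$. We move the contour to the right, use Plancherel's theorem on $\Re s=1/2$, and move the contour to $\Re s=-1/2$. This gives, in turn,
\begin{equation}\label{gprop}
g=0\ \mbox{ on }[\tfrac12,\infty),\qquad\int_0^1|g|^2\lesssim1,\qquad|(u\,\partial_u)^jg(u)|\lesssim d^2u^{1/2}\quad(j\le2).
\end{equation}
The function $g$ is real. Define $\mathcal L[f]=-\int_0^1g'f\,du$ and $H(s)=sG(s)$. By Mellin inversion, $\mathcal L[u^s]=H(s)$ for $s\ge1$. We have $H(1)=\cdots=H(d)=0$. By (\ref{Bbound}) and Cauchy's estimate on discs of radius $1/2$,
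\begin{equation}\label{H}
|H(s)|\lesssim2^{-s}d^{-2}\quad(s\ge3/2),\qquad|H'(s)|+|H''(s)|\lesssim2^{-s}d^{-2}\quad(s\ge2).
\end{equation}

\emph{Upper bounds for series systems.} Let $T_i=(Y_i/\lambda)^\alpha$. The variable $e^{-T_i}$ has density $\phi'$, which is at most $1$ on $[0,1/2]$. Hence, $\Psi_n(\alpha,\lambda)$ has mean $\sum p_kH(k)=O(2^{-d})=O(1/n)$ and variance $O(1/n)$. It is therefore $O^*(n^{-1/2})$.

Put $\xi(x)=g(\exp(-e^x))$ and $X_i=\log T_i$. Then $\Psi_n(\tilde\alpha,\tilde\lambda)$ is the average of $\xi(a+(1+b)X_i)$. By (\ref{gprop}), $(1+x^2)|\xi^{(j)}(x)|\lesssim d^2$ for $j\le2$. So, near $(a,b)=(0,0)$, the first two derivatives of each summand are $O(d^2)$. By (\ref{pilot}), with high probability the search region contains $(\alpha,\lambda)$, and $|a|+|b|\lesssim n^{-\gamma/2}$ on it. Taylor's formula and Chebyshev's inequality give, with high probability and throughout this region,
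\begin{equation}\label{taylor}
\Psi_n(\tilde\alpha,\tilde\lambda)-\Psi_n(\alpha,\lambda)=J(a,b)+O\big(n^{-\gamma/3}(|a|+|b|)\big),
\end{equation}
where
$$J(a,b)=E\{\xi'(X_1)(a+bX_1)\}=\sum_kkp_k\,\mathcal L\big[u^kt(a+b\log t)\big].$$

We evaluate $J$ by (\ref{abar}). We have $\mathcal L[u^kt]=-H'(k)$, and (\ref{rho}) gives
$$\mathcal L[u^k\rho(t)]=\int_0^\infty\Big\{H(k+x)-e^{-xt_0}\big[(1+xt_0)H(k)+xH'(k)\big]\Big\}\frac{dx}{x^2}.$$
For $k\ge2$, this is $O(2^{-k}d^{-2}t_0^2)$ by (\ref{H}), using Taylor's formula for $x\le1$. For $k=1$ and $x\le1/2$, (\ref{Bnear}) gives
$$H_1(1+x)=-\frac{xe^{-xt_0}}{64d}\{1+O(x)\},\qquad H_2(1+x)=-\frac{x^2e^{-xt_0}}{128d}\{1+O(x)\},$$
while the range $x\ge1/2$ contributes $O(d^{-2})$ to the integral. Altogether,
$$J(a,b)=p_1\left(\frac{\bar a}{64d}+O\Big(\frac{|b|}{dt_0}\Big),\ -\frac{(1+o(1))\,b}{128\,dt_0}\right)+O\left(\frac{|\bar a|+t_0^2|b|}{d^2}\right).$$
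The leading term is triangular in $\bar a/d$ and $b/(dt_0)$, and $p_1\ge\delta$. Hence, $|J(a,b)|\gtrsim|\bar a|/d+|b|/(dt_0)$, and this dominates the remainder in (\ref{taylor}). At the estimator, the left side of (\ref{taylor}) has modulus at most $2|\Psi_n(\alpha,\lambda)|$. Therefore $\bar a=O^*(L/\sqrt n)$ and $b=O^*(LL_2/\sqrt n)$. Finally, $a=\bar a-b(1+\log t_0)=O^*(LL_2L_3/\sqrt n)$.

\emph{Upper bounds for parallel systems.} Let $\mu=(\lambda_0/\lambda)^\alpha$. On $[0,1]$, the variable $(Y_i/\lambda_0)^\alpha$ has cdf $\phi(1-e^{-\mu v})=\sum_{k\ge1}c_kv^k$. Here $\sum|c_k|\le\phi(e^\mu-1)\le1$ and $c_1=p_1\mu\gtrsim1$. The preceding argument applies with $\xi(x)=g_1(e^x)$, $X_i=\alpha\log(Y_i/\lambda_0)$, $a=0$, and $c_k$ in place of $p_k$. Now
$$J=-b\sum_kkc_kH_1'(k)=b\left\{\frac{c_1}{64d}+O(d^{-2})\right\},$$
so $\hat\alpha-\alpha=O^*(L/\sqrt n)$. With high probability, the true system is then a candidate in the minimization that defines $\hat\lambda$, and all candidates have $|b|\lesssim\en/L$. By (\ref{pilot}), $\hat\lambda-\lambda=O^*(\en)$.

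\emph{Lower bounds.} For the scale of a parallel system, use (\ref{sib}) with $\eta=0$ and $\epsilon=c\en$, where $c$ is a small constant. The first system has $N\equiv1$, so it belongs to $\Mp$. Its scale differs from that of the truncated system by an amount of order $\en$, and (\ref{lecam}) applies.

The other three bounds rest on the next lemma. In it $d$ is any large integer, $t=-\log u$, and $w(u)=u\{\rho(t)-t_0\}$. Note that $w(0)=w(1)=0$.

\begin{lemma}\label{approx}
There are real polynomials $Q_1$ and $Q_2$, of degrees at most $d$ and $d^3+1$, which vanish at $0$ and $1$, have coefficients bounded by $e^{O(d)}$, and satisfy
$$\|w-Q_1\|\lesssim\frac1d,\qquad\|w-Q_2\|\lesssim\frac1{d\log d}.$$
\end{lemma}

\begin{proof}
Consider the Hilbert space of functions with $f(0)=0$ and $\|f\|<\infty$. Let $\Pi$ be the projection onto the orthogonal complement of $u,\ldots,u^d$. By the Paley--Wiener theorem, $\hat f(z)=\int_0^1f'(u)u^{z-1}du$ identifies this space with the Hardy space $H^2$ of $\Re z>1/2$. For real $s>1/2$ we have $\langle f,u^s\rangle=s\hat f(s)$. So the range of $\Pi$ is $BH^2$. If $V$ is the isometry given by multiplication by $B$, then $\Pi=VV^*$. Consequently,
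$$\Pi u^s=B(s)Vu^s,\qquad\Pi(ut)=-B'(1)Vu=Vu/d.$$

Multiply (\ref{rho}) by $u$. The integral converges in norm, since $u^s$ is smooth in $s$ and $\|u^s\|\le\sqrt s$ for $s\ge1$. The projection of the term in braces is
$$V\left\{B(1+x)u^{1+x}+xe^{-xt_0}u/d\right\}.$$
For $x\le1/2$ its norm is $O(x^2e^{-xt_0}/d)$, by (\ref{Bnear}). This range contributes $O(1/(dt_0))$. Over $x\ge1/2$, the second term contributes $O(d^{-2})$. Moreover, $|B(s)|\lesssim d^{-2}$ for $3/2\le s\le d+1$: use the first bound in (\ref{Bbound}) for $s\le\sqrt d$ and the second for larger $s$. Hence, with $w_1=\int_d^\infty u^{1+x}x^{-2}dx$,
$$\|\Pi(w-w_1)\|\lesssim1/(d\log d).$$
The second bound in (\ref{Bbound}) also gives
$$\|\Pi w_1\|\lesssim\int_d^\infty e^{-d^2/(16x)}x^{-3/2}dx\lesssim1/d.$$
Finally, let $w_2=\int_d^{d^3}u^{1+\lceil x\rceil}x^{-2}dx$. This is a polynomial with bounded coefficients. Since $\|\partial_su^s\|\lesssim s^{-1/2}$, we have $\|w_1-w_2\|\lesssim d^{-3/2}$.

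Take $Q_1=(1-\Pi)w$ and $Q_2=(1-\Pi)(w-w_1)+w_2$. The two projections have degree at most $d$ and norm $O(\log t_0)$. Expanding their derivatives in Legendre polynomials shows that their coefficients are bounded by $e^{O(d)}$. To make $Q_i$ vanish at $1$, subtract $Q_i(1)u$. This at most doubles the error, because $|Q_i(1)|\le\|w-Q_i\|$.
\end{proof}

Let $b>0$ and $a=-b(1+\log t_0)$, so that $\bar a=0$, and put $\tilde u=e^{-\tilde t}$. For $|a|\le1/10$ and $0\le b\le1/10$, the derivatives of $\partial_t\tilde u^k$ in $(a,b)$ of order at most two are $O(k^3(1+|\log t|)^2(1+t)^3e^{-0.9t})$. Also, $\|f\|^2=\int_0^\infty(\partial_tf)^2e^tdt$. Taylor's formula and (\ref{abar}) therefore give
\begin{equation}\label{pert}
\|\tilde u-u+bw\|\lesssim a^2+b^2,\qquad\|\tilde u^k-u^k\|\lesssim k^3(|a|+b).
\end{equation}
Take $d=\lfloor c_0L\rfloor$, with $c_0$ so small that the factors $e^{O(d)}$ below are at most $n^{1/8}$.

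For series systems, let $b=c\,n^{-1/2}d\log d$ and $f=bQ_2$. Then $\|f\|_{(r)}\le be^{O(d)}=o(1)$. Give the pgf $\phi_f^-$ to $(\alpha,\lambda)$ and the pgf $\phi_f^+$ to $(\tilde\alpha,\tilde\lambda)$. With $S(z)=\phi_f^+(z)-z$, the survival functions differ by
$$\phi_f^+(\tilde u)-\phi_f^-(u)=b(Q_2-w)+(\tilde u-u+bw)+\{S(\tilde u)-S(u)\}.$$
By Lemma \ref{approx} and (\ref{pert}), the norm of this difference is at most $O(cn^{-1/2})+e^{O(d)}(a^2+b^2)=O(cn^{-1/2})+o(n^{-1/2})$. So (\ref{lecam}) applies when $c$ is a small constant. The shapes differ by order $b\asymp LL_2/\sqrt n$, and the scales by order $|a|\asymp LL_2L_3/\sqrt n$.

For parallel systems, let $b=c\,n^{-1/2}d$ and $f(z)=-bQ_1(1-z)$. The cdfs $\phi_f^+(1-\tilde u)$ and $\phi_f^-(1-u)$ differ by
$$b(w-Q_1)-(\tilde u-u+bw)+\{S(1-\tilde u)-S(1-u)\}.$$
All degrees are at most $d$, so the substitution $z\mapsto1-z$ enlarges coefficients by at most $e^{O(d)}$. The same bound follows, and the shapes differ by order $L/\sqrt n$.\qed

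\bigskip
\noindent{\bf Proof of Theorem \ref{main}}

\medskip
\emph{Upper bounds.} We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If $f$ is analytic in the unit disc, $|f|\le1$, and $|f|\le\epsilon\le1$ on $[0,1)$, then $|f(z)|\le\epsilon^{\omega(z)}$. Here $\omega$ is the harmonic measure of the slit $[0,1)$ in the slit disc. The map $(1+\sqrt z)/(1-\sqrt z)$ takes the slit disc onto a quadrant. For $z=e^{-2x+i\vartheta}$ with $x>0$ and $0<\vartheta<2\pi$, this gives
$$\omega(z)=\frac2\pi\arctan\frac{\sinh x}{\sin(\vartheta/2)}\ge\frac2\pi\arctan(\sinh x).$$
Let $f$ be the difference of two pgfs, and suppose that $|f|\le L^An^{-1/2}$ on $[0,1]$. For $k=\tau k_n$, Cauchy's formula on $|z|=e^{-2x}$ bounds $|f_k|$ by $2L^A\exp[-(L/\pi)\{\arctan(\sinh x)-\tau x\}]$. Choosing $\cosh x=1/\tau$, we obtain
\begin{equation}\label{coef}
|f_k|\le2L^An^{-\mathcal E(k/k_n)},\qquad1\le k\le k_n.
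\end{equation}

For a series system, fix the parameters at $(\hat\alpha,\hat\lambda)$. Let $\hat\phi$ minimize over all pgfs, to within $n^{-1/2}$, the uniform distance between the resulting cdf and $F_n$. By Theorem \ref{weib} and (\ref{emp}), with high probability $\phi$ achieves a distance $O(L^{r+2}n^{-1/2})$. Hence, (\ref{coef}) applies to $\hat\phi-\phi$.

For a parallel system the error in $\hat\lambda$ is larger, and we absorb it into the pgf. Define $\hat\phi$ in the same way, with the parameters $\hat\alpha$ and $\lambda^*=\hat\lambda(1-L^{r+1}\en)$. With high probability, $\zeta=(\lambda^*/\lambda)^\alpha$ satisfies $0\le1-\zeta\lesssim L^{r+1}\en$. Then $\phi^*(z)=\phi(1-(1-z)^\zeta)$ is the pgf of a sum of $N$ iid variables, each equal to $1$ with probability $\zeta$. Its coefficients therefore satisfy $\sum|p_k^*-p_k|\le2M(1-\zeta)$. The cdf produced by the candidate $\phi^*$ is
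$$\phi\left(1-\exp\{-\zeta(y/\lambda^*)^{\hat\alpha}\}\right)=F(y)+O(|\hat\alpha-\alpha|).$$
Thus (\ref{coef}) applies to $\hat\phi-\phi^*$, which gives the upper bound in (i) for $\Mp$.

If the type is unknown, let $\tilde\kappa$ be the value of $\kappa$ for the pilot fit. When $|\tilde\kappa|\le L^{r+1}\en$, take $\hat\phi(z)=z$. Otherwise use the estimator for the type of the pilot fit. By (\ref{kappa}), with high probability the first case occurs only if $P(N>1)\le8L^{r+1}\en$, and in the second case the type is correct. This completes the upper bounds in (i), which hold simultaneously in $k$.

The upper bound in (ii) is $p_k\le Mk^{-r}$. For (iii), fix $0<\eta<1$ and set $\hat p_k=0$ for $k>k^*=(1-\eta)k_n$. With high probability, the total error of the remaining coordinates is at most a negative power of $n$. It is always at most $2$, so its mean is $O(L^{-2r})$. Since $E(N^r-1)\le M-1$, the discarded mass is at most $(M-1)/\{(k^*)^r-1\}$. Letting $\eta\downarrow0$ gives the upper bound in (iii).

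\emph{An extremal function.} Let $m=\lceil r\rceil+3$. For $\nu\ge2$, define
$$\Phi(z)=\cos\left(\nu\log\frac{1+\sqrt z}{1-\sqrt z}\right),\qquad W(z)=e^{-\pi\nu/2}z(1-z)^m\Phi(z).$$
As $\Phi$ is even in $\sqrt z$, it is analytic in the unit disc. It has real coefficients, and $|\Phi|\le e^{\pi\nu/2}$. So $W$ is continuous on the closed disc, and $W(0)=W(1)=0$. For $z=e^{i\vartheta}$ with $0<\vartheta<2\pi$, we have $(1+\sqrt z)/(1-\sqrt z)=i\cot(\vartheta/4)$. Put $\ell(\vartheta)=\log\cot(\vartheta/4)$. Then
\begin{equation}\label{circle}
W(z)=\tfrac12z(1-z)^me^{-i\nu\ell}\left(1+e^{-\pi\nu}e^{2i\nu\ell}\right),\qquad\ell'(\vartheta)=-\frac1{2\sin(\vartheta/2)}.
\end{equation}

\begin{lemma}\label{W}
The function $W=\sum W_kz^k$ has the following properties.
\begin{description}
\item[(a)] $|W|+|W'|\lesssim\nu^2e^{-\pi\nu/2}$ on $[0,1]$.
\item[(b)] $\|W\|_{(r)}\lesssim\nu^{m-1}$.
\item[(c)] $|W_k|\gtrsim\nu^{-3}\exp\{-\pi\nu\,\mathcal E(2k/\nu)\}$ for $1\le k\le\nu/2$.
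\end{description}
\end{lemma}

\begin{proof}
(a) On $[0,1)$ we have $|\Phi|\le1$ and $|\Phi'(z)|\lesssim\nu^2/(1-z)$.

(b) By (\ref{circle}), the $j$th derivative of $W(e^{i\vartheta})$ is $O(\nu^j|1-z|^{m-j})$ for $j\le m$. Hence, this function is of class $C^{m-1}$ on the circle, and $|W_k|\lesssim(\nu/k)^{m-1}$. The claim follows because $m-1\ge r+2$.

(c) Write $\{(1+x)/(1-x)\}^{i\nu}=\sum_{j\ge0}i^jc_jx^j$. This is the generating function of the Mittag-Leffler polynomials (Bateman, 1940). Then $\Phi(z)=\sum_k(-1)^kc_{2k}z^k$, with $c_0=1$. The generating function solves $(1-x^2)f'=2i\nu f$. Therefore $y_j=jc_j$ satisfies
$$y_0=0,\qquad y_1=2\nu,\qquad y_{j+1}+y_{j-1}=(2\nu/j)\,y_j.$$
For $1\le j\le\nu$, let $\psi_j=\arcosh(\nu/j)$. We claim that $y_j>0$ and $y_{j+1}/y_j\ge e^{\psi_j}$. This is clear for $j=1$. As $\psi_j$ decreases, induction gives $y_{j+1}/y_j\ge2\cosh\psi_j-e^{-\psi_{j-1}}\ge e^{\psi_j}$. Comparing the sum of the $\psi_j$ with an integral, we obtain
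$$\log y_j\ge\int_0^j\arcosh(\nu/x)\,dx-1,\qquad1\le j\le\nu.$$
In this range the coefficients of $\Phi$ alternate in sign, as do those of $(1-z)^m$. No cancellation occurs in their product, and $|W_k|\ge e^{-\pi\nu/2}c_{2k-2}$. The integral of $\arcosh(\nu/x)$ over $[2k-2,2k]$ is at most $2\log\nu+O(1)$. Hence, with $\tau=2k/\nu$,
$$\log c_{2k-2}+3\log\nu+O(1)\ge\int_0^{2k}\arcosh(\nu/x)\,dx=\nu\left(\tau\arcosh\frac1\tau+\arcsin\tau\right).$$
The right side equals $\pi\nu/2-\pi\nu\,\mathcal E(\tau)$.
\end{proof}

In the constructions below that use $W$, the two systems have the same type and the same $(\alpha,\lambda)$, and their pgfs are $\phi_f^\pm$. For either type, their survival functions differ by a function of norm $\|f\|$.

\emph{Lower bound in (i).} Take $\nu=L/\pi=2k_n$ and $f=\nu^{-m}W$. By Lemma \ref{W},
$$\|f\|_{(r)}=o(1),\qquad\|f\|=o(n^{-1/2}),\qquad|f_k|\gtrsim L^{-m-3}n^{-\mathcal E(k/k_n)}.$$
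By (\ref{lecam}) and (\ref{split}), this proves the bound $n^{-\mathcal E(k/k_n)}$ for all three classes. For $\Mp$ and $\mathcal M$, use also the pair from (\ref{sib}) with $\eta=0$ and $\epsilon=c\en$. For $k\le k_n$, its values of $p_k$ differ by at least a constant times $\en k^{-2}$.

\emph{Lower bounds in (ii) and (iii).} We may assume that $0<\eta<1$. Let $k\ge(1+\eta)k_n$ and $\nu=(2+\eta)k_n$. We construct a multiple of $W$ whose coefficients are concentrated near $k$.

Choose a smooth function $\chi\ge0$ on the circle, symmetric about $\vartheta=\pi$ and not identically zero. Let it be supported in an arc on which $(1+\eta/2)/\sin(\vartheta/2)\le1+3\eta/4$. Its Fourier coefficients $\chi_j$ are real, with $\chi_0>0$ and $\sum\chi_j=0$. Normalize it so that $\sum|\chi_j|=2$. Then the positive coefficients sum to $1$, and the negative ones to $-1$.

On the circle, put $R=z^k\chi/W$ on the support of $\chi$ and $R=0$ elsewhere. By symmetry, $R$ has real Fourier coefficients. By (\ref{circle}), $R=A(\vartheta)e^{i(k\vartheta+\nu\ell(\vartheta))}$, where each derivative of $A$ is bounded uniformly in $n$ and $k$. For $j\ge1$, the integral that defines $R_{-j}$ has phase $(k+j)\vartheta+\nu\ell(\vartheta)$. On the support of $\chi$, the derivative of this phase is
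$$k+j-\frac{\nu}{2\sin(\vartheta/2)}\ge k+j-(1+3\eta/4)k_n\gtrsim k+j,$$
and its higher derivatives are $O(\nu)=O(k+j)$. Repeated integration by parts gives $|R_{-j}|=O((k+j)^{-q})$ for every fixed $q$.

Let $R^-=\sum_{j\ge1}R_{-j}z^{-j}$ and $f=W(R-R^-)$. Then $f$ is a real power series with $f(0)=f(1)=0$. By Lemma \ref{W}(b),
\begin{equation}\label{local}
\|f-z^k\chi\|_{(r)}\le\|W\|_{(r)}\|R^-\|_{(r)}=o(1).
\end{equation}
The first two derivatives of $\chi/W$ are $O(\nu^2)$, so $\|R\|_{(1)}\le(1+k)\|\chi/W\|_{(1)}\lesssim k\nu^2$. This bounds the power series $R-R^-$ and its derivative on $[0,1]$. By Lemma \ref{W}(a),
\begin{equation}\label{small}
\|f\|\lesssim k\nu^4e^{-\pi\nu/2}=k\nu^4n^{-1/2-\eta/4}.
\end{equation}

By (\ref{local}) and the rapid decay of $\chi_j$, we have $\sum_jj^r(f_\pm)_j=(1+o(1))k^r$. Let $\mu=(1-\eta)(M-1)k^{-r}$. Then the pgfs $\phi_{\mu f}^\pm$ satisfy Definition \ref{class}. By (\ref{small}), $\|\mu f\|=o(n^{-1/2})$, so ${\rm TV}\to0$. By (\ref{local}), the two laws satisfy
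$$p_k^+-p_k^-=\mu\{\chi_0+o(1)\},\qquad\sum_j|p_j^+-p_j^-|=\mu\{2+o(1)\}.$$
All these estimates are uniform in $k$. The first identity proves (ii). The second, with $k=\lceil(1+\eta)k_n\rceil$, shows that the minimax risk in (iii) is at least
$$(1+o(1))(1-\eta)(1+\eta)^{-r}(M-1)k_n^{-r}.$$
Letting $\eta\downarrow0$ completes the proof.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{reg}}

\medskip
The lower bounds follow by taking $\beta=0$. The means of the $\log Y_i$ determine $\beta$, so identifiability is inherited.

The variables $Y_i^0=Y_i\exp(-x_i^\top\beta)$ are iid with cdf $F$. Since $D'\le M$, the density of $\log Y_i^0$ at $\log y$ is $O(te^{-t})$. Its variance is therefore bounded, and $\hat\beta-\beta=O^*(n^{-1/2})$. The adjusted observations are $Y_i^0\exp\{-x_i^\top(\hat\beta-\beta)\}$. Put $e_n=\max_i|x_i^\top(\hat\beta-\beta)|=O^*(n^{-1/2})$. The upper bounds used the sample only through (\ref{emp}) and $\Psi_n$, so it suffices to check these.

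Let $F_n$ be the empirical cdf of the $Y_i^0$. The adjusted empirical cdf at $y$ lies between $F_n(ye^{-e_n})$ and $F_n(ye^{e_n})$. The density of $\log Y_i^0$ is bounded, and it is $O(hL)$ where $\min(F,1-F)\le3h$. With high probability, $hLe_n=o(h\en)$. As (\ref{emp}) holds for $F_n$ with $3h$ in place of $2h$, it holds as stated for the adjusted observations.

By the bounds on $\xi$, the adjustment changes each coordinate of $\Psi_n$ by
$$-\tilde\alpha(\hat\beta-\beta)^\top\frac1n\sum_{i=1}^nx_i\xi'(X_i)+O\big(d^2e_n(e_n+|a|+|b|)\big).$$
The average has mean zero, because the covariates are centered, and it is $O^*(d^2n^{-1/2})$. With high probability, the change is thus $o(n^{-1/2})+O(n^{-\gamma/3}(|a|+|b|))$ throughout the search region. This does not affect the argument that follows (\ref{taylor}).\qed

\end{document}
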